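\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomised Log-PDE Methods for Rough Signature Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
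\maketitle

\begin{abstract}
The step-$n$ log-PDE method of Lemercier, Lyons and Salvi approximates the signature kernel of two $p$-rough paths by solving a Goursat system on $N\times N$ cells, with error $O(N^{1-\theta})$, where $\theta=(n+1)/p$. This exponent tends to zero as $p$ approaches $n+1$, and the cost is quadratic in $N$. In this paper, we keep the system and randomise its coefficients. For every pair of rough paths, and after preprocessing each path separately in polynomial time, the system on at most $6N\times6N$ cells has root mean square error $O(N^{-\theta})$, a gain of one full order. We give an explicit discretisation that preserves this rate. We then combine solutions on anisotropic grids to reach error $O(N^{1/2-\theta})$ from $O(N)$ log-signatures and $O(d^nN)$ operations in total, for paths in $\R^d$. We prove that this last rate is optimal among all algorithms that read $O(N)$ step-$n$ log-signatures. No constant depends on $d$.
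\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel method sees its data only through inner products of feature vectors. The features may therefore be infinite-dimensional, provided that their inner products can be evaluated accurately and cheaply. For sequential data, a natural feature is the signature $S(\X)$, the series of iterated integrals of a path $\X$ \cite{Lyons98}. The resulting \emph{signature kernel} $\kappa(\X,\Y)=\ip{S(\X)}{S(\Y)}$ was introduced by Kir\'aly and Oberhauser \cite{KO}, who computed its truncations by dynamic programming. Salvi et al.\ \cite{SCFLY} showed that for differentiable paths the untruncated kernel solves a Goursat PDE, and accurate solvers for piecewise linear inputs have since been developed \cite{CPP,TSA}.

For geometric $p$-rough paths, Lemercier, Lyons and Salvi \cite{LLS} introduced the \emph{log-PDE method}. Each path is cut into pieces of small control, and each piece is summarised by its log-signature truncated at a level $n\ge\lfloor p\rfloor$. These log-signatures are the coefficients of a finite Goursat system. With $N$ and $N'$ pieces, the terminal value $f$ of its solution satisfies \cite[Theorem 4.4]{LLS}
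\begin{equation}\label{eq:old}
 |f-\kappa(\X,\Y)|\le C\big(N^{1-\theta}+N'^{\,1-\theta}\big),\qquad \theta:=\frac{n+1}{p}>1 .
\end{equation}
Friz and Hager \cite{FH} extended the system to expected signatures of L\'evy rough paths. Cass, Crisan, Iannucci and Turner \cite{CCIT} recovered it from a two-parameter rough differential equation (RDE). Ferrucci, Perr\'ee and Lyons \cite{FPL} proved Euler estimates for linear RDEs that decay factorially in $n$, with the same power of $N$. To our knowledge, the exponent in \eqref{eq:old} is the best available for general rough paths.

Two losses limit this approach. Each piece contributes a local error $N^{-\theta}$, and the $N$ local errors may add up. Moreover, $N$ pieces of each path produce $N^2$ cells. The work guaranteed to reach accuracy $\epsilon$ is thus of order $\epsilon^{-2/(\theta-1)}$, and this exponent is unbounded as $p\uparrow n+1$.

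In this paper, we address both losses without enlarging the system. We replace each path by a random \emph{surrogate} with at most $6N$ log-linear pieces of degree $n$. In Theorem~\ref{thm:main} we prove that the system of \cite{LLS}, driven by two such surrogates, satisfies
\begin{equation}\label{eq:new}
 \big(\EE|f-\kappa(\X,\Y)|^2\big)^{1/2}\le C\big(N^{-\theta}+N'^{\,-\theta}\big).
\end{equation}
The paths are fixed and arbitrary, the expectation is over the algorithm alone, and \eqref{eq:old} still holds for every realisation. A surrogate achieving \eqref{eq:new} is built from $O(N^2)$ log-signatures in polynomial time. A simpler one, built from $4N$ log-signatures in linear time, achieves $N^{1/2-\theta}$. In Theorem~\ref{thm:discrete} we give a discretisation that preserves these rates; whether the discretisation in \cite[Section 5.3]{LLS} preserves \eqref{eq:old} is left open there. In Theorem~\ref{thm:linear} we reach root mean square accuracy $\epsilon$ with total work
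\[
 O\big(d^n\epsilon^{-1/(\theta-1/2)}\big),
\]
preprocessing included. The exponent $1/(\theta-\frac12)$ is always smaller than $2$. Finally, in Theorem~\ref{thm:lower} we show that no algorithm based on step-$n$ log-signatures has a better exponent, and that randomness is needed to attain it.

The construction starts from the dyadic expansion of the local error used in sewing arguments \cite{FPM}. We select one term at random and insert it into the path as a magnified loop. Several ingredients come from elsewhere. Sampling a term of a telescoping series is the idea of Rhee and Glynn \cite{RG}. A gain of half an order by randomisation is classical for quadrature \cite{Bakh} and for ODEs \cite{HM,KW}. Combinations of dilations are used to reweight signature levels in \cite{CLX,SS}. For the second half order we halve a sample repeatedly, as in kernel thinning \cite{DM}, using the Gram--Schmidt walk \cite{BDGL} with the augmented vectors of \cite{HSSZ}. The discretisation uses complex Euler steps, see \cite{GJM}, and the reduction in cost uses the sparse grid combination technique \cite{GSZ,BG}.

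\subsection{Outline}
Section~\ref{sec:def} fixes notation and recalls the log-PDE system. Section~\ref{sec:ode} constructs the surrogates and states their local and global errors. Section~\ref{sec:main} contains the main result and its discretisation. Section~\ref{sec:opt} gives the method of linear cost and the lower bounds. Section~\ref{sec:ill} works through the simplest case, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendices.

\section{Main definitions}\label{sec:def}

Let $V=\R^d$ and $T((V))=\prod_{k\ge0}V^{\otimes k}$, with unit $\one$ and with the tensor product written as juxtaposition. We write $\pi_k$ and $\pi_{\le k}$ for the projections on level $k$ and on levels $0,\dots,k$. The tensors $e_w$, indexed by words $w$, are orthonormal for $\ip\cdot\cdot$, and $|\cdot|$ is the Euclidean norm on each level. We use three norms:
\[
 \|A\|_1=\sum_k|\pi_kA|,\qquad \|A\|_2^2=\sum_k|\pi_kA|^2,\qquad \|A\|^2=9\sum_k(k+1)^2|\pi_kA|^2 .
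\]
Cauchy--Schwarz gives $\|A\|_2\le\|A\|_1\le\frac12\|A\|$. By Young's convolution inequality,
\begin{equation}\label{eq:young}
 \|AB\|\le\|A\|\|B\|_1+\|A\|_1\|B\|\le\|A\|\|B\|,\qquad \|ABA'\|_2\le\|A\|_1\|B\|_2\|A'\|_1 .
\end{equation}
Hence $E=\{A:\|A\|<\infty\}$ is a Hilbert space with a submultiplicative norm. For a random element of $E$ we put $\|A\|_{L^q}=(\EE\|A\|^q)^{1/q}$. The dilation $\delta_\lambda A=\sum_k\lambda^k\pi_kA$ is an algebra morphism of $T((V))$, and
\begin{equation}\label{eq:tail}
 \|A-\pi_{\le m}A\|\le\rho^{-(m+1)}\|\delta_\rho A\|\qquad(\rho\ge1).
\end{equation}

\subsection{Rough paths}
We refer to \cite{FV,Lyons98} for background. A \emph{control} is a continuous superadditive function $\omega(s,t)\ge0$ of $0\le s\le t\le T$. A geometric $p$-rough path $\X$ is \emph{controlled by} $\omega$ if $|\pi_k\X_{s,t}|\le\omega(s,t)^{k/p}$ for $1\le k\le\lfloor p\rfloor$.

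\begin{theorem}[{\cite[Theorem 2.2.1]{Lyons98}}]\label{thm:ext}
There is a constant $c_p$, depending only on $p$, such that the signature $S_{s,t}=S(\X)_{s,t}$ satisfies $S_{s,u}S_{u,t}=S_{s,t}$ and
$|\pi_kS_{s,t}|\le(c_p\omega(s,t))^{k/p}/\Gamma(1+k/p)$ for all $k\ge1$.
\end{theorem}

Throughout, $p\ge1$ and $n\ge\lfloor p\rfloor$ are fixed, and $\theta=(n+1)/p$. The geometric $p$-rough paths $\X,\Y$ have controls satisfying $\omega_x(0,T),\omega_y(0,T)\le\Omega$, and $\kappa=\ip{S(\X)_{0,T}}{S(\Y)_{0,T}}$. \emph{The letter $C$ and all implied constants depend only on $p$, $n$ and $\Omega$.}

Given a control $\omega$, we split an interval $J=[s_J,t_J]$ into a left child $J'$ and a right child $J''$ at a point where the two have equal control. Starting from $\cP_0=\{[0,T]\}$, this produces nested partitions $\cP_k$ into $2^k$ intervals, each of control at most $2^{-k}\Omega$. For these intervals, $J\subset I$ means that $J$ is $I$ or one of its descendants. If $\omega(s,t)=c(t-s)$, they are the usual dyadic intervals.

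Let $\mathcal L^n(V)$ be the space of Lie polynomials of degree at most $n$. We write
\[
 \ell_{s,t}=\pi_{\le n}\log S_{s,t}\in\mathcal L^n(V),\qquad G_{s,t}=\exp\ell_{s,t},
\]
and abbreviate $S_J,\ell_J,G_J$. A \emph{query} returns $\ell_{s,t}$ for an interval of our choice. \emph{Work} is the expected number of operations in exact arithmetic, where splitting an interval or drawing a uniform random number counts as one operation, and a query as $O(d^n)$.

\subsection{The log-PDE system}
A list $\ell_1,\dots,\ell_M\in\mathcal L^n(V)$ describes a \emph{piecewise log-linear path} of degree $n$ with $M$ pieces. Its signature is $Z=\exp(\ell_1)\cdots\exp(\ell_M)$. Let $\Pi$ be the projection on levels $1,\dots,n-1$, and let $L^*_\psi a=\sum_w\ip a{\psi e_w}e_w$. For $\Phi=(f,\varphi,\psi)$, with $f$ scalar and $\varphi,\psi$ in the range of $\Pi$, put
\begin{gather*}
 F(a,b;\Phi)=f\ip ab+\ip{\varphi a}b+\ip a{\psi b},\\
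 F_1(a;\Phi)=\Pi(fa+\varphi a+L^*_\psi a),\qquad F_2(b;\Phi)=\Pi(fb+\psi b+L^*_\varphi b).
\end{gather*}
Given lists $(\ell^x_i)_{i\le M}$ and $(\ell^y_j)_{j\le M'}$, the step-$n$ log-PDE system reads
\begin{equation}\label{eq:pde}
 \partial_u\partial_vf=F(\ell_i^x,\ell_j^y;\Phi),\qquad \partial_u\varphi=F_1(\ell_i^x;\Phi),\qquad \partial_v\psi=F_2(\ell_j^y;\Phi)
\end{equation}
on the cell $[i-1,i]\times[j-1,j]$, with $f(0,\cdot)=f(\cdot,0)=1$, $\varphi(0,\cdot)=0$ and $\psi(\cdot,0)=0$.

\begin{theorem}[{\cite[Section 5]{LLS}, \cite[Theorem 3.8]{FH}}]\label{thm:pde}
In integral form, \eqref{eq:pde} has a unique continuous solution. Its terminal value is $f(M,M')=\ip{Z^x}{Z^y}$, where $Z^x,Z^y$ are the signatures of the two lists.
\end{theorem}

\section{A randomised log-ODE method for the signature RDE}\label{sec:ode}

In this section we consider a single path $\X$. We fix $N=2^k$ and set $\eps=N^{-\theta}$, so that $N\eps\le1$. The usual log-ODE method replaces $S_I$ by $G_I$ on each $I\in\cP_k$. We first modify this step so that its error is almost centred, and then couple the steps so that their errors cancel.

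\subsection{One random step}
To an interval $J\subset I$ we attach the \emph{triangle} $\Theta_J$ and the \emph{chord} $P_J$ leading to it:
\[
 \Theta_J=G_{J'}G_{J''}G_J^{-1},\qquad P_J=G_{s_I,s_J}.
\]
The triangle is a loop, in the sense that $\pi_{\le n}\Theta_J=\one$. The local error $S_I-G_I$ is essentially a sum over all the triangles in $I$. We shall pick one of them and dilate it to make up for the others. As each level scales differently under dilation, we need several dilation factors. For $j\ge0$ and $1\le r\le n+1$, let
\begin{gather*}
 \Lambda=2(1-2^{1-\theta})^{-1/(n+1)},\qquad \tau_j=\Lambda^{-1}2^{-j/p},\qquad \lambda_{j,r}=r/\tau_j,\\
 w_{j,r}=\lambda_{j,r}^{-(n+1)}\prod_{1\le i\le n+1,\ i\ne r}\frac{i-\tau_j}{i-r}.
\end{gather*}

\begin{lemma}\label{lem:weights}
We have $\sum_rw_{j,r}\lambda_{j,r}^m=1$ for $n+1\le m\le2n+1$, and $\sum_r|w_{j,r}|\le(1-2^{1-\theta})2^{-j\theta}$. In particular, $\sum_{j,r}2^j|w_{j,r}|\le1$.
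\end{lemma}

\begin{definition}[Random step]\label{def:step}
Let $I\in\cP_k$. Select at most one pair $(J,r)$, giving probability $|w_{j,r}|$ to each pair with $J\in\cP_{k+j}$, $J\subset I$ and $j\ge0$. If $(J,r)$ is selected, set
\[
 H_I=P_J\,\big(\delta_{\lambda_{j,r}}\Theta_J\big)^{\operatorname{sgn}w_{j,r}}\,P_J^{-1}\,G_I .
\]
If no pair is selected, set $H_I=G_I$.
\end{definition}

Thus $H_I$ is a product of at most six exponentials of elements of $\mathcal L^n(V)$, and we store it as the list of these elements. It requires at most four queries, on $I$, $[s_I,s_J]$, $J'$ and $J''$. To sample it, draw $j$ from the geometric law $(1-2^{1-\theta})2^{j(1-\theta)}$, reach $J$ by $j$ fair coin tosses, and select $r$ with probability $2^{j\theta}|w_{j,r}|/(1-2^{1-\theta})$. The work is $O(d^n)$.

We also need a polynomial version of the step. Define $c_1,\dots,c_{2n+1}\in\mathbb C$ by
\begin{equation}\label{eq:taylor}
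 \mathsf e(z):=\sum_{m=0}^{2n+1}\frac{z^m}{m!}=\prod_{m=1}^{2n+1}(1+c_mz).
\end{equation}
A hat on a product of exponentials means that each factor $\exp(\ell)$ is replaced by $\mathsf e(\ell)$. The following local estimate and Lemma~\ref{lem:weights} are proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
For $I\in\cP_k$ and every realisation,
\[
 \|G_I-S_I\|+\|H_I-S_I\|\le C\eps,\qquad \|\widehat G_I-G_I\|+\|\widehat H_I-H_I\|\le C\eps^2 .
\]
Moreover, $\|\EE H_I-S_I\|\le C\eps^2$.
\end{lemma}

\subsection{Balancing the steps}
Independent steps give a global error of order $\sqrt N\eps$. To do better, we draw several candidates for each step and discard half of them at a time. The choices are made with the following signs.

\begin{lemma}\label{lem:signs}
There is an absolute constant $c$ with the following property. From the Gram matrix $(\ip{u_\alpha}{u_\beta})$ of $u_1,\dots,u_M\in E$ one can sample centred signs $\xi_\alpha\in\{\pm1\}$, with work polynomial in $M$, such that
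\begin{align}
 \Big\|\sum_\alpha\xi_\alpha\ip{u_\alpha}B\Big\|_{L^2}&\le c\,\|B\|_2\max_\alpha\|u_\alpha\|_2,\label{eq:sign1}\\
 \Big\|\sum_\alpha\xi_\alpha A_\alpha\Big\|_{L^4}&\le c\,\Big(\sum_\alpha\|A_\alpha\|^2\Big)^{1/2}\label{eq:sign2}
\end{align}
for every fixed $B$ with $\|B\|_2<\infty$ and all fixed $A_1,\dots,A_M\in E$.
\end{lemma}

Algorithm~\ref{alg} balances groups of $D$ consecutive steps. The effect of a choice on the signature depends on the exact signatures before and after the step. These are unknown, so we estimate them from an independent pilot sample. When $D=1$ there is nothing to balance and the pilots are not drawn.

\begin{algorithm}[ht]
\caption{The $(N,D)$-surrogate of $\X$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $N=2^k$ and $D=2^m\le N$.
\For{each \emph{group} $Q\in\cP_{k-m}$, independently}
 \State Let $I_1,\dots,I_D$ be the intervals of $\cP_k$ in $Q$, from left to right.
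 \State For each $i$, independently draw copies $H_{i,0},\dots,H_{i,D}$ of $H_{I_i}$.
 \State Call $H_{i,0}$ the \emph{pilot} and $H_{i,1},\dots,H_{i,D}$ the \emph{candidates} of $I_i$.
 \For{$q=m,m-1,\dots,1$}
  \State Pair the $2^q$ remaining candidates of each $I_i$, in order.
  \State To a pair $\alpha=(H^+_\alpha,H^-_\alpha)$ belonging to $I_i$ associate
  \Statex \hspace{5em}$\widehat u_\alpha=\widehat H_{1,0}\cdots\widehat H_{i-1,0}\,(\widehat H^+_\alpha-\widehat H^-_\alpha)\,\widehat H_{i+1,0}\cdots\widehat H_{D,0}$.
  \State Apply Lemma~\ref{lem:signs} to these $2^{q-1}D$ vectors.
  \State From each pair keep $H^+_\alpha$ if $\xi_\alpha=1$, and $H^-_\alpha$ otherwise.
 \EndFor
\EndFor
\State \Return the concatenated lists of the $N$ surviving candidates, from left to right.
\end{algorithmic}
\end{algorithm}

The surrogate is a piecewise log-linear path of degree $n$ with at most $6N$ pieces. We prove its global error estimate, together with Lemma~\ref{lem:signs}, in Appendix~\ref{app:global}.

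\begin{lemma}\label{lem:global}
Let $Z$ be the signature of the $(N,D)$-surrogate of $\X$, and let $S=S(\X)_{0,T}$. Every realisation satisfies
\begin{equation}\label{eq:sure}
 \|Z-S\|\le CN^{1-\theta},\qquad\|\widehat Z-Z\|\le CN^{1-2\theta}.
\end{equation}
Moreover, for every fixed $B$ with $\|B\|_2<\infty$,
\begin{equation}\label{eq:strongweak}
 \|Z-S\|_{L^4}\le CN^{1/2-\theta},\qquad \|\ip{Z-S}B\|_{L^2}\le C(N/D)^{1/2}N^{-\theta}\|B\|_2 .
\end{equation}
The bounds \eqref{eq:strongweak} also hold with $\widehat Z$ in place of $Z$.
\end{lemma}

\section{Main result}\label{sec:main}

We now use two surrogates as the coefficients of the log-PDE system. The results of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $p\ge1$, $n\ge\lfloor p\rfloor$ and $\theta=(n+1)/p$. Let $\X,\Y$ be geometric $p$-rough paths in $\R^d$ whose controls satisfy $\omega_x(0,T),\omega_y(0,T)\le\Omega$. Let $D\le N$ and $D'\le N'$ be powers of two. Drive the step-$n$ system \eqref{eq:pde} by the $(N,D)$-surrogate of $\X$ and an independent $(N',D')$-surrogate of $\Y$. Then the system has at most $6N\times6N'$ cells, and its terminal value $f$ satisfies
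\begin{equation}\label{eq:main}
 \|f-\kappa\|_{L^2}\le C\Big((N/D)^{1/2}N^{-\theta}+(N'/D')^{1/2}N'^{\,-\theta}\Big),
\end{equation}
where $C=C(p,n,\Omega)$. In particular, for $D=N$ and $D'=N'$,
\[
 \|f-\kappa\|_{L^2}\le C\Big(N^{-\frac{n+1}p}+N'^{\,-\frac{n+1}p}\Big).
\]
Every realisation satisfies \eqref{eq:old}. The $(N,D)$-surrogate is constructed from at most $8ND$ queries with work $O(d^nND^{c_0})$, where $c_0\ge1$ is an absolute constant.
\end{theorem}

\begin{remark}
The surrogate of $\X$ does not depend on $\Y$. For a data set, one can therefore preprocess each path once, and the resulting Gram matrix is positive semidefinite. With $D=N$ its diagonal entries also have error $O(N^{-\theta})$ in $L^2$. This follows from \eqref{eq:strongweak}, since $\|Z\|_2^2-\|S\|_2^2=2\ip{Z-S}S+\|Z-S\|_2^2$ and $1-2\theta<-\theta$.
\end{remark}

\begin{remark}
Independence of $d$ is an essential part of the statement. In a fixed dimension, and with enough queries, one could raise the order by matching further levels of each $S_I$ through Chow's theorem \cite[Chapter 7]{FV}. The number of pieces per interval would then grow with $d$. Here it is six.
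\end{remark}

It remains to solve the system numerically. Replace each entry $\ell$ of the two lists by the $2n+1$ entries $c_1\ell,\dots,c_{2n+1}\ell$, with $c_m$ as in \eqref{eq:taylor}, and call the new lists $(a_i)$ and $(b_j)$. Extend $\ip\cdot\cdot$ bilinearly to complex tensors. With $\Phi_{i,j}=(f_{i,j},\varphi_{i,j},\psi_{i,j})$, run the explicit Euler scheme
\begin{equation}\label{eq:euler}
\begin{aligned}
 f_{i,j}&=f_{i-1,j}+f_{i,j-1}-f_{i-1,j-1}+F(a_i,b_j;\Phi_{i-1,j-1}),\\
 \varphi_{i,j}&=\varphi_{i-1,j}+F_1(a_i;\Phi_{i-1,j}),\\
 \psi_{i,j}&=\psi_{i,j-1}+F_2(b_j;\Phi_{i,j-1}),
\end{aligned}
\end{equation}
from $f_{0,j}=f_{i,0}=1$, $\varphi_{0,j}=0$ and $\psi_{i,0}=0$. For $n=1$ and real steps, this is the untruncated form of the recursion in \cite{KO}.

\begin{theorem}\label{thm:discrete}
For any two lists of lengths $M,M'$ with signatures $Z^x,Z^y$, the scheme \eqref{eq:euler} has terminal value $\widehat f=\ip{\widehat Z^x}{\widehat Z^y}$ and takes $O(d^nMM')$ operations. For the lists of Theorem~\ref{thm:main}, every realisation satisfies
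\[
 |\widehat f-f|\le C\big(N^{1-2\theta}+N'^{\,1-2\theta}\big).
\]
The same bound holds for the lists $(\ell_I)$ of the original log-PDE method. Hence the discretisation preserves both \eqref{eq:old} and \eqref{eq:main}.
\end{theorem}

\section{The optimal cost}\label{sec:opt}

We now count all queries and operations, including those spent on the surrogates. The proofs for this section are in Appendix~\ref{app:opt}.

\subsection{A sparse log-PDE method}
The kernel is bilinear in the two signatures, so a fine approximation of one path need only be paired with a coarse approximation of the other. On its own this observation leaves logarithmic factors. A small amount of balancing on the coarse levels removes them. Put
\[
 \beta=\theta-\tfrac12,\qquad\eta=\frac1{2c_0},\qquad\gamma=\frac{\eta}{4\beta}.
\]
Fix an integer $L\ge0$. Let $D_k=2^{\lfloor\eta k\rfloor}$ for $k\le2L/3$, and $D_k=1$ otherwise. Let $Z^x_k$ and $Z^y_k$ be the signatures of independent $(2^k,D_k)$-surrogates of $\X$ and $\Y$. Set $\Delta^x_k=\widehat Z^x_k-\widehat Z^x_{k-1}$, with $\widehat Z^x_{-1}=0$, and likewise for $\Y$. The estimator is
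\begin{equation}\label{eq:sparse}
 \widehat\kappa_L=\sum_{k,l\ge0:\ k+l+\gamma\min(k,l)\le L}\ip{\Delta^x_k}{\Delta^y_l}.
\end{equation}
Each term is obtained from at most four runs of \eqref{eq:euler}.

\begin{theorem}\label{thm:linear}
Let $\X,\Y$ be as in Theorem~\ref{thm:main}, and let $N=2^L$. The estimator $\widehat\kappa_L$ uses at most $CN$ queries and total work at most $Cd^nN$, and
\[
 \|\widehat\kappa_L-\kappa\|_{L^2}\le CN^{\frac12-\frac{n+1}p}.
\]
\end{theorem}

\begin{remark}\label{rem:simple}
Taking $\gamma=0$ and all $D_k=1$ avoids the Gram--Schmidt walk altogether. The bounds on error and work then grow by a factor $1+L$. If one also uses the steps $G_I$ in place of $H_I$, the method is deterministic, with error $O((1+L)N^{1-\theta})$ and work $O(d^n(1+L)N)$.
\end{remark}

\subsection{Lower bounds}
Let $\mathcal C_d$ be the set of geometric $p$-rough paths on $[0,1]$ in $\R^d$ that are controlled by $\omega(s,t)=t-s$.

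\begin{theorem}\label{thm:lower}
There are $c=c(p,n)>0$ and $\Y\in\mathcal C_2$ with the following property. Let $N\ge1$, and let $\mathcal A$ be any algorithm that knows $\Y$, makes at most $N$ adaptively chosen queries to $\X$, and may use unlimited work. Then
\[
 \sup_{\X\in\mathcal C_2}\|\mathcal A(\X)-\kappa(\X,\Y)\|_{L^2}\ge
 \begin{cases}cN^{1-\theta}&\text{if $\mathcal A$ is deterministic},\\ cN^{1/2-\theta}&\text{if $\mathcal A$ is randomised}.\end{cases}
\]
\end{theorem}

Thus \eqref{eq:old} is the optimal deterministic rate for $O(N)$ queries, and Theorem~\ref{thm:linear} attains the optimal randomised rate. The faster rate \eqref{eq:new} necessarily takes more than $O(N)$ queries. The next result shows that \eqref{eq:new} also cannot be obtained by approximating the signature in norm and applying Cauchy--Schwarz, which is how \eqref{eq:old} is proved.

\begin{proposition}\label{prop:width}
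There is $c=c(p,n)>0$ such that, for every $N\ge1$ and $d=4nN$, some $\X\in\mathcal C_d$ satisfies
\[
 \|S(\X)_{0,1}-\exp(\ell_1)\cdots\exp(\ell_N)\|_2\ge cN^{1/2-\theta}\qquad\text{for all }\ell_1,\dots,\ell_N\in\mathcal L^n(\R^d).
\]
\end{proposition}

\section{Illustration}\label{sec:ill}

Let $p=n=1$, so that \eqref{eq:pde} is the scalar Goursat PDE of \cite{SCFLY}. The step $G_I$ is the chord of the curve over $I$, and the $\Theta_J$ are the inscribed triangles that exhaust the area between curve and chord. The weights are
\[
 w_{j,1}=\tau_j^2(2-\tau_j),\qquad w_{j,2}=-\tfrac14\tau_j^2(1-\tau_j),\qquad\tau_j=2^{-j-3/2}.
\]
A triangle of generation $j$ is therefore chosen with probability of order $4^{-j}$ and magnified by a factor of order $2^j$. The surrogate walks to the triangle, goes round the magnified copy, walks back, and follows the chord. It has the correct increment, and the correct area on average.

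The table compares the proved bounds for this case and for a rough one. They are worst-case bounds. On particular inputs, such as Brownian paths, the errors of the original method may already cancel.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{error on $O(N)\times O(N)$ cells}&\multicolumn{2}{c}{total work for accuracy $\epsilon$}\\
&\cite{LLS}&Theorem~\ref{thm:main}&\cite{LLS}&Theorem~\ref{thm:linear}\\
\midrule
$p=1,\ n=1$&$N^{-1}$&$N^{-2}$&$\epsilon^{-2}$&$\epsilon^{-2/3}$\\
$p=5/2,\ n=2$&$N^{-1/5}$&$N^{-6/5}$&$\epsilon^{-10}$&$\epsilon^{-10/7}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and future directions}\label{sec:concl}

With randomised coefficients, the global error of the log-PDE method has the order of a single local error. A sparse combination of its solutions computes rough signature kernels at the optimal order of cost. We do not know whether $N^{-\theta}$ is the best dimension-free rate for separately preprocessed paths with $O(N)$ pieces when queries are unlimited. We have not optimised the constants or the exponent $c_0$, and we report no numerical experiments. Since Definition~\ref{def:step} involves no vector fields, it would also be natural to study it for nonlinear RDEs.

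\appendix

\section{Proofs of the error estimates}

\subsection{Local error estimates}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The polynomials $q_r(\tau)=\prod_{i\ne r}\frac{i-\tau}{i-r}$ form the Lagrange basis for the nodes $1,\dots,n+1$. Hence $\sum_rq_r(\tau)r^\nu=\tau^\nu$ for $0\le\nu\le n$. With $\nu=m-n-1$ we obtain
$\sum_rw_{j,r}\lambda_{j,r}^m=\sum_rq_r(\tau_j)(r/\tau_j)^\nu=1$.
Since $0<\tau_j<1$, we have $|q_r(\tau_j)|\le|q_r(0)|=\binom{n+1}r$. Therefore $\sum_r|w_{j,r}|\le(2\tau_j)^{n+1}=(1-2^{1-\theta})2^{-j\theta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $\rho_j=2^{(k+j)/p}$, so that $\rho_j^{-(n+1)}=2^{-j\theta}\eps$. If $[s,t]$ lies in an interval of $\cP_{k+j}$ and $0<\rho\le(n+1)\Lambda\rho_j$, then
\begin{equation}\label{eq:scale}
 \|\delta_\rho S_{s,t}\|+\|\delta_\rho\ell_{s,t}\|+\|\delta_\rho G_{s,t}^{\pm1}\|\le C .
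\end{equation}
Indeed $\rho^p\omega(s,t)\le C$, so Theorem~\ref{thm:ext} bounds the first term. The others follow from \eqref{eq:young}, because $\delta_\rho\ell_{s,t}$ is the truncation of a fixed polynomial in $\delta_\rho S_{s,t}$.

\emph{Step 1: bounds for every realisation.}
We have $\rho_0\lambda_{j,r}=r\Lambda\rho_j$. By \eqref{eq:scale}, every entry $\ell$ in the list of $H_I$ satisfies $\|\delta_{\rho_0}\ell\|\le C$. Hence $\|\delta_{\rho_0}H_I\|$ and $\|\delta_{\rho_0}\widehat H_I\|$ are at most $C$. Chen's identity gives $\pi_{\le n}\Theta_J=\one$, so $H_I-S_I$ vanishes up to level $n$. Also $\widehat H_I-H_I$ vanishes up to level $2n+1$. The stated bounds for $H_I$ now follow from \eqref{eq:tail} with $\rho=\rho_0$, and the same argument applies to $G_I$.

\emph{Step 2: expansion in triangles.}
Below, $\sum_J$ runs over all $j\ge0$ and the $2^j$ intervals $J\in\cP_{k+j}$ with $J\subset I$. Let $R_J=S_J-G_J$. By \eqref{eq:tail} and \eqref{eq:scale},
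\begin{equation}\label{eq:small}
 \|R_J\|+\|\Theta_J-\one\|\le C2^{-j\theta}\eps,\qquad\|\Theta_J-\pi_{\le2n+1}\Theta_J\|\le C2^{-2j\theta}\eps^2 .
\end{equation}
Expanding $\Theta_JG_J=(S_{J'}-R_{J'})(S_{J''}-R_{J''})$ gives
\[
 R_J-R_{J'}S_{J''}-S_{J'}R_{J''}=(\Theta_J-\one)G_J-R_{J'}R_{J''}.
\]
Multiply by $S_{s_I,s_J}$ on the left and by $S_{t_J,t_I}$ on the right, and sum over all $J$ with $j<j_0$. The left side telescopes to $R_I$ minus $2^{j_0}$ terms of norm at most $C2^{-j_0\theta}\eps$. As $\theta>1$, letting $j_0\to\infty$ gives the absolutely convergent series
\[
 R_I=\sum_JS_{s_I,s_J}\big((\Theta_J-\one)G_J-R_{J'}R_{J''}\big)S_{t_J,t_I}.
\]
The differences $S_{s_I,s_J}-P_J$ and $G_JS_{t_J,t_I}-P_J^{-1}G_I$ vanish up to level $n$. By \eqref{eq:tail} and \eqref{eq:scale} with $\rho=\rho_0$, their norms are at most $C\eps$. Using \eqref{eq:small} and $\sum_j2^{j(1-\theta)}<\infty$, we conclude that
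\begin{equation}\label{eq:expansion}
 \Big\|S_I-G_I-\sum_JP_J(\Theta_J-\one)P_J^{-1}G_I\Big\|\le C\eps^2 .
\end{equation}

\emph{Step 3: the mean.}
Since $\Theta_J-\one$ starts at level $n+1$, we have $\pi_m(\Theta_J^{\sigma})=\sigma\pi_m\Theta_J$ for $\sigma=\pm1$ and $1\le m\le2n+1$. Also $\|\delta_{\rho_0}\delta_{\lambda_{j,r}}\Theta_J^\sigma\|\le C$, as in Step 1. By \eqref{eq:tail},
\[
 (\delta_{\lambda_{j,r}}\Theta_J)^\sigma-\one=\sigma\sum_{m=n+1}^{2n+1}\lambda_{j,r}^m\pi_m\Theta_J+O(\eps^2)\quad\text{in }E,
\]
uniformly in $J$ and $r$. Take $\sigma=\operatorname{sgn}w_{j,r}$, multiply by $|w_{j,r}|$ and sum over $r$. Lemma~\ref{lem:weights} and \eqref{eq:small} give
\[
 \sum_r|w_{j,r}|\Big((\delta_{\lambda_{j,r}}\Theta_J)^{\operatorname{sgn}w_{j,r}}-\one\Big)=\Theta_J-\one+O(2^{-j\theta}\eps^2).
\]
Multiply by $P_J$ on the left and by $P_J^{-1}G_I$ on the right, and sum over $J$. The left side becomes $\EE H_I-G_I$, and the error terms add up to $O(\eps^2)$. Comparison with \eqref{eq:expansion} finishes the proof.
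\end{proof}

\subsection{Global error estimates}\label{app:global}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
We use \cite[Theorem 1.3]{BDGL} with initial colouring zero. It states that, given vectors $v_1,\dots,v_M$ of Euclidean norm at most one, a randomised polynomial-time algorithm produces signs $\xi_\alpha$ with
\[
 \EE\exp\Big\langle y,\sum_\alpha\xi_\alpha v_\alpha\Big\rangle\le\exp(20|y|^2)\qquad\text{for all }y.
\]
In particular $\ip y{\sum_\alpha\xi_\alpha v_\alpha}$ is centred and has $L^4$ norm at most $c|y|$.

Let $\mu=\max_\alpha\|u_\alpha\|_2$, or $\mu=1$ if all $u_\alpha$ vanish. Take $v_\alpha=2^{-1/2}(u_\alpha/\mu,\mathbf e_\alpha)$, where the first component carries the norm $\|\cdot\|_2$ and $(\mathbf e_\alpha)$ is the standard basis of $\R^M$. A Cholesky factorisation of their Gram matrix realises these vectors in $\R^M$. The bound holds for every $y$ in the direct sum, by projection on the span of the $v_\alpha$. The choice $y=(B,0)$ gives \eqref{eq:sign1}. The choice $y=(0,z)$ shows that the signs are centred and that $\|\sum_\alpha\xi_\alpha z_\alpha\|_{L^4}\le c|z|$. If $A_\alpha^\nu$ are the coordinates of $A_\alpha$ in an orthonormal basis of $E$, Minkowski's inequality yields
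\[
 \Big\|\sum_\alpha\xi_\alpha A_\alpha\Big\|_{L^4}^2\le\sum_\nu\Big\|\sum_\alpha\xi_\alpha A_\alpha^\nu\Big\|_{L^4}^2\le c^2\sum_\alpha\|A_\alpha\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stab}
Let $I_i=[t_{i-1},t_i]$, $1\le i\le M$, be consecutive intervals of $\cP_k$. Let $K_i$ be random elements of $E$ with $\|K_i-S_{I_i}\|\le C\eps$ for every realisation. Then
\[
 \|K_1\cdots K_M\|\le C,\qquad\|K_1\cdots K_M-S_{t_0,t_M}\|\le CM\eps .
\]
If, in addition, the $K_i$ are independent and $\|\EE K_i-S_{I_i}\|\le C\eps^2$, then $\|K_1\cdots K_M-S_{t_0,t_M}\|_{L^2}\le C\sqrt M\eps$.
\end{lemma}

\begin{proof}
Let $W_j=K_1\cdots K_j$. Telescoping gives
\[
 W_j-S_{t_0,t_j}=\sum_{i\le j}W_{i-1}(K_i-S_{I_i})S_{t_i,t_j}.
\]
Hence $\|W_j\|\le C+C\eps\sum_{i<j}\|W_i\|$. Since $M\eps\le1$, Gronwall's inequality gives the first bound, and the second follows from the same identity. In the independent case, replacing $S_{I_i}$ by $\EE K_i$ in the sum for $j=M$ costs at most $CM\eps^2\le C\eps$. The new summands are martingale differences in the Hilbert space $E$, each of norm at most $C\eps$, and are therefore orthogonal in $L^2$.
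\end{proof}

We also use that independent centred random elements $X_i$ of a Hilbert space satisfy
\begin{equation}\label{eq:indep}
 \Big\|\sum_iX_i\Big\|_{L^4}^2\le\sqrt3\sum_i\|X_i\|_{L^4}^2,
\end{equation}
as one sees by expanding the fourth power.

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Write $\cP_k=\{I_1,\dots,I_N\}$ with $I_i=[t_{i-1},t_i]$. Let $H_{i,\nu}$ be the copies drawn for $I_i$, let $H_i$ be the surviving candidate, and let $\mu_i=\EE H_{I_i}$. Thus $Z=H_1\cdots H_N$. Lemmas~\ref{lem:local} and \ref{lem:stab} give the first bound in \eqref{eq:sure}. They also give the second, through
\[
 \widehat Z-Z=\sum_i\widehat H_1\cdots\widehat H_{i-1}(\widehat H_i-H_i)H_{i+1}\cdots H_N .
\]
As $N\eps^2\le\eps$, it remains to prove \eqref{eq:strongweak} for $Z$.

\emph{Step 1: the halving rounds.}
The candidate kept from a pair is $\frac12(H_\alpha^++H_\alpha^-)+\frac12\xi_\alpha(H_\alpha^+-H_\alpha^-)$. Following the average of the remaining candidates from round to round, we obtain
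\begin{equation}\label{eq:halving}
 H_i-\mu_i=\frac1D\sum_{\nu=1}^D(H_{i,\nu}-\mu_i)+\sum_{q=1}^m2^{-q}\sum_{\alpha\in\mathcal A_{q,i}}\xi_\alpha(H_\alpha^+-H_\alpha^-),
\end{equation}
where $\mathcal A_{q,i}$ indexes the $2^{q-1}$ pairs of $I_i$ in round $q$. Every difference on the right has norm at most $C\eps$. Lemma~\ref{lem:signs} applies in each round conditionally on all the $H_{i,\nu}$, pilots included, and on the earlier rounds. In particular $\EE H_i=\mu_i$.

\emph{Step 2: the linear part in norm.}
For $0\le j\le k$, $J\in\cP_{k-j}$ and $I_i\subset J$, let $\cT_{J,i}A=S_{s_J,t_{i-1}}AS_{t_i,t_J}$. These are deterministic operators on $E$ of norm at most $C$. Put
\[
 U_J=\sum_{I_i\subset J}\cT_{J,i}(H_i-S_{I_i}),\qquad U^0_J=\sum_{I_i\subset J}\cT_{J,i}(H_i-\mu_i).
\]
Lemma~\ref{lem:local} gives $\|U_J-U_J^0\|\le CN\eps^2\le C\eps$. We claim that
\begin{equation}\label{eq:linear}
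 \|U^0_J\|_{L^4}+\|U_J\|_{L^4}\le C2^{j/2}\eps .
\end{equation}
Suppose first that $J$ lies in one group, and insert \eqref{eq:halving} in $U^0_J$. By \eqref{eq:indep}, the first term contributes at most $C(2^j/D)^{1/2}\eps$. By \eqref{eq:sign2}, round $q$ contributes at most $C2^{-q}(2^{j+q})^{1/2}\eps$. These bounds sum to $C2^{j/2}\eps$. If $J$ is a union of groups $Q$, then
\begin{equation}\label{eq:groups}
 U^0_J=\sum_{Q\subset J}S_{s_J,s_Q}U^0_QS_{t_Q,t_J}
\end{equation}
has independent centred terms, and \eqref{eq:indep} gives the claim.

\emph{Step 3: the nonlinear part.}
Let $\cE_J=\prod_{I_i\subset J}H_i-S_J$. Then $\cE_J=U_J$ for $J\in\cP_k$. For larger $J$,
\[
 \cE_J=\cE_{J'}S_{J''}+S_{J'}\cE_{J''}+\cE_{J'}\cE_{J''},\qquad U_J=U_{J'}S_{J''}+S_{J'}U_{J''}.
\]
By induction, for $J\in\cP_{k-j}$,
\begin{equation}\label{eq:quad}
 \cE_J-U_J=\sum_{l=0}^{j-1}\ \sum_{K\in\cP_{k-l-1},\,K\subset J}S_{s_J,s_K}\,\cE_{K'}\cE_{K''}\,S_{t_K,t_J}.
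\end{equation}
The inner sum has $2^{j-l-1}$ terms. Let $y$ be the least number such that $\|\cE_J\|_{L^4}\le y2^{j/2}\eps$ for all $j\le k$ and $J\in\cP_{k-j}$. Lemma~\ref{lem:stab} gives $\|\cE_J\|\le C2^j\eps$ for every realisation, so $y\le C\sqrt N$. In \eqref{eq:quad}, use this pointwise bound for $\cE_{K'}$ and the $L^4$ bound for $\cE_{K''}$. With \eqref{eq:linear} we get
\[
 \|\cE_J\|_{L^4}\le C2^{j/2}\eps+C\sum_{l<j}2^{j-l}\,(2^l\eps)\,(y2^{l/2}\eps)\le C_1(1+N\eps y)\,2^{j/2}\eps
\]
for some $C_1=C_1(p,n,\Omega)$. Thus $y\le C_1(1+N^{1-\theta}y)$. If $C_1N^{1-\theta}\le\frac12$, then $y\le2C_1$. Otherwise $N\le C$, and $y\le C\sqrt N\le C$. Taking $J=[0,T]$ proves the first bound in \eqref{eq:strongweak}.

Now apply H\"older's inequality in \eqref{eq:quad}, with the $L^4$ bound for both factors. This gives
\begin{equation}\label{eq:remainder}
 \|Z-S-U^0_{[0,T]}\|_{L^2}\le C\eps+CkN\eps^2\le C\eps,
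\end{equation}
because $kN\eps=k2^{-k(\theta-1)}$ is bounded.

\emph{Step 4: the linear part in one direction.}
We show that every group $Q$ satisfies
\begin{equation}\label{eq:onegroup}
 \|\ip{U^0_Q}B\|_{L^2}\le C\eps\|B\|_2 .
\end{equation}
Insert \eqref{eq:halving} in $U_Q^0$. The first term gives $D^{-1}$ times a sum of $D^2$ independent centred elements of norm at most $C\eps$, so its $L^2$ norm is at most $C\eps$. Round $q$ gives $2^{-q}\sum_\alpha\xi_\alpha u_\alpha$, where $u_\alpha=\cT_{Q,i}(H^+_\alpha-H^-_\alpha)$ for $\alpha\in\mathcal A_{q,i}$.

We compare $u_\alpha$ with the vector $\widehat u_\alpha$ of Algorithm~\ref{alg}. By Lemma~\ref{lem:local}, the hatted pilots satisfy all the hypotheses of Lemma~\ref{lem:stab}. The two pilot products in $\widehat u_\alpha$ are therefore bounded, and they differ from $S_{s_Q,t_{i-1}}$ and $S_{t_i,t_Q}$ by at most $C\sqrt D\eps$ in $L^2$. For every realisation, the middle factors of $u_\alpha$ and $\widehat u_\alpha$ have norm at most $C\eps$ and differ by at most $C\eps^2$. Consequently,
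\[
 \|\widehat u_\alpha\|\le C\eps,\qquad\|u_\alpha-\widehat u_\alpha\|_{L^2}\le C\sqrt D\,\eps^2 .
\]
Apply \eqref{eq:sign1} conditionally to the $\widehat u_\alpha$, and \eqref{eq:sign2} conditionally with $A_\alpha=u_\alpha-\widehat u_\alpha$. There are $2^{q-1}D$ pairs, so
\[
 \Big\|2^{-q}\sum_\alpha\xi_\alpha\ip{u_\alpha}B\Big\|_{L^2}\le C2^{-q}\big(\eps+2^{q/2}D\eps^2\big)\|B\|_2\le C2^{-q/2}\eps\|B\|_2 .
\]
Summing over $q$ proves \eqref{eq:onegroup}.

Finally, \eqref{eq:young} shows that $\ip{S_{0,s_Q}U_Q^0S_{t_Q,T}}B=\ip{U^0_Q}{B_Q}$ for a deterministic $B_Q$ with $\|B_Q\|_2\le C\|B\|_2$. The $N/D$ terms of \eqref{eq:groups} for $J=[0,T]$ are independent and centred. Hence $\|\ip{U^0_{[0,T]}}B\|_{L^2}\le C(N/D)^{1/2}\eps\|B\|_2$. Together with \eqref{eq:remainder}, this is the second bound in \eqref{eq:strongweak}.
\end{proof}

\section{Proofs of the main results}\label{app:main}

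\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
For complex tensor polynomials $A,B$, let $\Phi(A,B)=(f,\varphi,\psi)$, where
\[
 f=\ip AB,\qquad\varphi=\sum_{1\le|w|<n}\ip A{Be_w}e_w,\qquad\psi=\sum_{1\le|w|<n}\ip{Ae_w}Be_w .
\]
The algebraic identity behind the system of \cite{LLS} is
\begin{equation}\label{eq:alg}
 \ip{Aa}{Bb}=F(a,b;\Phi(A,B))
\end{equation}
for $a,b$ supported on levels $1,\dots,n$. It suffices to check it for $a=e_u$ and $b=e_v$. If $u=v$, both sides equal $f$. If $v=wu$ with $w$ nonempty, both equal $\ip A{Be_w}$. If $u=wv$ with $w$ nonempty, both equal $\ip{Ae_w}B$. In all other cases both vanish.

Taking $b=e_w$ in \eqref{eq:alg} shows that the second component of $\Phi(Aa,B)$ is $F_1(a;\Phi(A,B))$. Likewise, the third component of $\Phi(A,Bb)$ is $F_2(b;\Phi(A,B))$. Let $A_i=(\one+a_1)\cdots(\one+a_i)$ and $B_j=(\one+b_1)\cdots(\one+b_j)$. Then $A_i-A_{i-1}=A_{i-1}a_i$ and $B_j-B_{j-1}=B_{j-1}b_j$. By bilinearity, $\Phi(A_i,B_j)$ satisfies \eqref{eq:euler} and its boundary conditions, so it equals $\Phi_{i,j}$. By \eqref{eq:taylor}, the final products are $\widehat Z^x$ and $\widehat Z^y$.

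Each evaluation of $F,F_1,F_2$ consists of $O(1)$ products and contractions of tensors of level at most $n$, and costs $O(d^n)$. This gives the operation count. The bound on $\widehat f-f$ follows from Theorem~\ref{thm:pde} and \eqref{eq:sure}. The proof of \eqref{eq:sure} used only the pointwise bounds of Lemma~\ref{lem:local}, so it applies equally to the steps $G_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^x,S^y$ be the signatures of the paths and $Z^x,Z^y$ those of the surrogates. By Theorem~\ref{thm:pde},
\[
 f-\kappa=\ip{Z^x-S^x}{S^y}+\ip{Z^x}{Z^y-S^y}.
\]
We have $\|S^y\|_2+\|Z^x\|_2\le C$ for every realisation. Thus \eqref{eq:sure} gives \eqref{eq:old}. For \eqref{eq:main}, apply the second bound in \eqref{eq:strongweak} to the first term, and apply it conditionally on $Z^x$ to the second.

Algorithm~\ref{alg} draws at most $N(D+1)$ steps, which take at most $8ND$ queries and work $O(d^nND)$. Each $\widehat u_\alpha$ is a difference of the hatted signatures of two lists of length at most $6D$. By Theorem~\ref{thm:discrete}, each inner product $\ip{\widehat u_\alpha}{\widehat u_\beta}$ is computed exactly in $O(d^nD^2)$ operations. A round involves fewer than $D^2$ vectors, so its Gram matrix costs $O(d^nD^6)$, and its signs cost a fixed power of $D$. There are $\log_2D$ rounds in each of the $N/D$ groups. The total is $O(d^nND^{c_0})$ for an absolute constant $c_0$.
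\end{proof}

\section{Proofs of the cost bounds}\label{app:opt}

\subsection{The sparse method}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Only the levels $k\le L$ enter \eqref{eq:sparse}. By Theorem~\ref{thm:main} and $c_0\eta=\frac12$, their surrogates take work at most
\[
 Cd^n\Big(\sum_{k\le2L/3}2^{3k/2}+\sum_{k\le L}2^k\Big)\le Cd^n2^L .
\]
The same sums bound the number of queries by $C2^L$. By Theorem~\ref{thm:discrete}, the term $(k,l)$ costs $O(d^n2^{k+l})$. The terms with $k\le l$ therefore cost at most $Cd^n\sum_{k\ge0}2^{L-\gamma k}\le Cd^n2^L$, and the others are symmetric.

For the error, we use the surrogates at all levels $k\ge0$. Lemma~\ref{lem:global} gives $\|\Delta^x_k\|_{L^2}\le C2^{-\beta k}$ for all $k$, and
\[
 \|\ip{\Delta^x_k}B\|_{L^2}\le C2^{-\beta k-\eta k/2}\|B\|_2\qquad\text{for }k\le2L/3 .
\]
The same holds for $\Y$. The two families are independent, so conditioning on one of them yields
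\begin{equation}\label{eq:mixed}
 \|\ip{\Delta^x_k}{\Delta^y_l}\|_{L^2}\le C2^{-\beta(k+l)}\times
 \begin{cases}2^{-\eta\min(k,l)/2}&\text{if }\min(k,l)\le2L/3,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Hence $\sum_{k,l}\ip{\Delta^x_k}{\Delta^y_l}$ converges absolutely in $L^2$. Its sum is $\lim_k\ip{\widehat Z_k^x}{\widehat Z^y_k}=\kappa$. We bound the omitted terms, assuming by symmetry that $k\le l$. Since $\beta\gamma=\eta/4$, those with $k\le2L/3$ contribute at most
\[
 C\sum_{k\ge0}2^{-\beta(L-\gamma k)}2^{-\eta k/2}\le C2^{-\beta L}.
\]
Those with $k>2L/3$ contribute at most $C2^{-4\beta L/3}$. This proves the theorem.
\end{proof}

For Remark~\ref{rem:simple}, use \eqref{eq:mixed} without the gain, with exponent $\theta-1$ in place of $\beta$ in the deterministic case, and note that $j+1$ pairs satisfy $k+l=j$.

\subsection{The lower bounds}

Both proofs use the same loops. Start from the segment with increment $e_2$ in $\R^2$, and take its group commutator with the segment $e_1$ repeatedly, $n$ times. If a path has signature $\one+z+\cdots$, with $z$ the lowest nonconstant term, then its commutator with $e_1$ has signature $\one+[e_1,z]+\cdots$. After rescaling we obtain a piecewise linear loop $\chi$ of length $\frac12$ with signature
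\[
 g=\one+\zeta+(\text{levels above }n+1),
\]
where $\zeta$ is a nonzero multiple of $\operatorname{ad}_{e_1}^ne_2\ne0$.

Divide $[0,1]$ into $M$ equal intervals and put $h=M^{-1/p}$. Consider a path that, on each interval, either rests or runs through an isometric copy of $h\chi$ at constant speed. Its lift is controlled by $t-s$. Indeed, if $t-s\le1/M$, its length on $[s,t]$ is at most $hM(t-s)\le(t-s)^{1/p}$. If $t-s>1/M$, deleting the complete loops leaves the levels up to $n$ unchanged, and what remains has length at most $h\le(t-s)^{1/p}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Y$ be the lift of $\chi$, which is the case $M=1$. For $\sigma\in\{0,1\}^M$, let $\X^\sigma$ run through $h\chi$ on the $i$th interval if $\sigma_i=1$, and rest there otherwise. Then $\kappa(\X^\sigma,\Y)=\Psi(\sum_i\sigma_i)$, where $\Psi(m)=\ip{(\delta_hg)^m}g$. In the norm $\|\cdot\|_1$, and uniformly in $m\le M$,
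\[
 \delta_hg-\one=M^{-\theta}(\zeta+O(h)),\qquad(\delta_hg)^m=\one+O(M^{1-\theta}).
\]
Hence $\Psi(m+1)-\Psi(m)=M^{-\theta}(|\zeta|^2+O(h+M^{1-\theta}))$. There are thus $M_0$ and $c_1>0$, depending only on $p$ and $n$, such that
\begin{equation}\label{eq:slope}
 \Psi(m+1)-\Psi(m)\ge c_1M^{-\theta}\qquad(M\ge M_0,\ 0\le m<M).
\end{equation}
Take $M=4\max(N,M_0)$. Complete loops are invisible up to level $n$, so the answer to a query on $[s,t]$ is determined by the bits of two intervals, containing $s$ and $t$. We reveal these bits to the algorithm. When it stops, at least $M/2$ bits are unrevealed.

A deterministic algorithm returns the same value whether the unrevealed bits are all $0$ or all $1$. By \eqref{eq:slope}, the two kernels differ by at least $\frac12c_1M^{1-\theta}$. This gives the first bound.

For the second we use Bakhvalov's averaging argument \cite{Bakh}. Choose $\sigma$ uniformly, and condition on the randomness of the algorithm and on the revealed bits. The output is now fixed, and $\sum_i\sigma_i=m_0+\mathsf B$, where $\mathsf B$ is binomial with at least $M/2$ fair trials. If $\mathsf B'$ is an independent copy of $\mathsf B$, then \eqref{eq:slope} gives
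\[
 \operatorname{Var}\Psi(m_0+\mathsf B)=\tfrac12\EE\big(\Psi(m_0+\mathsf B)-\Psi(m_0+\mathsf B')\big)^2\ge c_1^2M^{-2\theta}\operatorname{Var}\mathsf B\ge\tfrac18c_1^2M^{1-2\theta}.
\]
The mean square error averaged over $\sigma$ is at least this large. The same is then true for some fixed $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $M=2nN$, and write $V=\R^{2M}$ as an orthogonal sum of planes $V_1,\dots,V_M$. On the $i$th interval, let $\X$ run through a copy of $h\chi$ in $V_i$. Then $\pi_{n+1}S(\X)_{0,1}=M^{-\theta}\Xi$, where $\Xi=\sum_i\zeta_i$ and $\zeta_i$ is the copy of $\zeta$ over $V_i$. In particular $|\Xi|^2=M|\zeta|^2$.

Let $Z=\exp(\ell_1)\cdots\exp(\ell_N)$ and $W_k=\operatorname{span}\{\pi_k\ell_1,\dots,\pi_k\ell_N\}$. Define $\mathcal J_0=\{0\}$ and $\mathcal J_k=V\otimes\mathcal J_{k-1}+W_k$. Every nonconstant term in the expansion of $Z$ ends in some $\pi_k\ell_i$, so $\pi_{n+1}Z\in\mathcal J_{n+1}$. Let $W_k'$ be the orthogonal complement of $V\otimes\mathcal J_{k-1}$ in $\mathcal J_k$. Then $\dim W'_k\le N$. As $W_{n+1}=\{0\}$, we have the orthogonal decomposition
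\[
 \mathcal J_{n+1}=\bigoplus_{k=1}^nV^{\otimes(n+1-k)}\otimes W'_k .
\]
Let $z\in V^{\otimes k}$ be a unit vector, with $1\le k\le n$, and let $z_i$ be its projection on $V_i^{\otimes k}$. Contracting the last $k$ indices of $\zeta_i$ with $z$ gives an element of $V_i^{\otimes(n+1-k)}$ of norm at most $|\zeta||z_i|$. These elements are mutually orthogonal. The projection of $\Xi$ on $V^{\otimes(n+1-k)}\otimes z$ therefore has squared norm at most $|\zeta|^2\sum_i|z_i|^2\le|\zeta|^2$.

Summing over orthonormal bases of the $W_k'$, the projection of $\Xi$ on $\mathcal J_{n+1}$ has squared norm at most $nN|\zeta|^2$. Hence
\[
 \|S(\X)_{0,1}-Z\|_2^2\ge M^{-2\theta}(M-nN)|\zeta|^2=\tfrac12|\zeta|^2(2nN)^{1-2\theta}.\qedhere
\]
\end{proof}

\end{document}
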